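# On the Local Minima of Overparameterised Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when width removes the bad local minima of a linear recurrent network trained with the squared loss on stationary data. For scalar sequences whose correlations decay like $\exp(-t^\gamma)$, the worst-case excess loss of a local minimum tends to zero with the width $n$ if and only if $\gamma\ge1/2$. For $1/2<\gamma\le1$, it is $\exp(-\Theta(n^{2\gamma-1}))$. If the target is a stable linear system of order $k$ and the input correlations decay exponentially, then a width linear in $k$ eliminates all spurious local minima, however close the target is to instability. For $\gamma<1/2$, even the task of repeating the previous input can have, at every width, a local minimum almost as bad as predicting zero. These results cover dense and complex diagonal recurrences. For dense recurrences with white inputs and $\gamma>1/2$, we also treat vector-valued sequences.

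## 1 Introduction

A basic task in sequence modelling is to predict one time series from the past of another using a state of fixed size. The simplest model for it is the linear recurrent network
$$h_t=Ah_{t-1}+Bx_t,\qquad \hat y_t=Ch_t. \tag{1}$$
Scalar systems of this form, often with complex diagonal $A$, are the building blocks of structured state-space layers (Gu et al., 2022). Vector-valued versions are also in use (Orvieto et al., 2023).

The mean squared error is a convex function of the impulse response $(CA^tB)_{t\ge0}$. With $n$ states, however, the attainable responses form a nonconvex set, and local search can fail. The landscape is best understood when the input is white and the target is itself a system with at most $n$ states (Söderström and Stoica, 1982; Hardt et al., 2018). Correlated inputs can already create spurious local minima (Söderström, 1975), and real data satisfy neither assumption. The usual remedy is to add states, so we ask:

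> *For which data does a large enough state make every local minimum of a linear recurrent network good, and how large must it be?*

We answer in terms of the memory of the data. Suppose that correlations at lag $t$ decay like $\exp(-(t/\tau)^\gamma)$. Table 1 collects the results.

**Table 1.** Excess loss of local minima at width $n$. The constant $\kappa$ measures the conditioning of the input (Section 3).

| Setting and result | Memory | Guarantees |
|---|---|---|
| Target of order $k$ (Theorem 5) | $\gamma=1$ | No spurious local minima if $n>9k\tau^2\log(22\kappa\tau)$ |
| Target of order $k$ (Theorem 5) | $\gamma\ge1/2$ | No spurious local minima for large $n$ |
| Any target (Theorem 7) | $\gamma=1$ | Worst case $\exp(-\Theta(n/\tau^2))$ |
| Any target (Theorem 7) | $1/2<\gamma<1$ | Worst case $\exp(-\Theta(n^{2\gamma-1}))$ |
| Any target (Theorem 7) | $\gamma=1/2$ | Worst case tends to zero |
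| Unit delay, or white input (Theorems 6, 8) | $\gamma<1/2$ | One task has bad local minima at every width |
| Vector-valued, white input (Theorem 9) | $\gamma>1/2$ | Worst case tends to zero |

Our contributions are the following.

1. We locate the memory threshold at $\gamma=1/2$ and find the optimal exponent above it. The input may be correlated, and the target need not be a linear function of it.
2. For well-specified targets and exponentially decaying input correlations, we prove exact optimality of all local minima. The required width does not depend on the poles of the target.
3. Below the threshold, we construct fixed tasks that wide networks can fit to arbitrary accuracy, but on which no width removes the bad local minima.

## 2 Related work

Hardt et al. (2018) prove that stochastic gradient descent learns a linear system from uncorrelated inputs, under a condition on its characteristic polynomial which overparameterisation relaxes. Li et al. (2022) show that long memory slows the training of linear recurrent networks. Zucchet and Orvieto (2024) show that it increases their sensitivity to the parameters. The obstruction that we identify consists of actual local minima, and already appears for memory that decays faster than every power.

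In system identification and adaptive filtering, our loss is the output-error criterion (Stearns, 1981). The classical uniqueness theorems assume a well-specified model and an input that is white, or has a rational spectrum of restricted order (Söderström and Stoica, 1982). Theorem 5 needs only decay of correlations, and Theorem 6 shows how much decay is necessary.

For white inputs, the problem is rational approximation in the Hardy space $H^2$. The double interpolation conditions at critical points are classical (Meier and Luenberger, 1967). The closest precedent that we know for Theorem 7 is due to Baratchart et al. (1990), who show that, generically, all critical points converge to the target as the degree grows. Baratchart et al. (2001) prove asymptotic uniqueness for a class of Markov functions. To our knowledge, the memory threshold, the matching worst-case rates and the extension to general correlated inputs are new.

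Several of our techniques have earlier sources. Logarajah et al. (2026) obtain overparameterisation guarantees for kernel quantisation on the line by excluding idle and coincident atoms and counting the double zeros of a witness function. We use this scheme, with an extra step because our witness has poles arbitrarily near the unit circle. The exponent $1/2$ is the quasi-analyticity threshold of Carleson (1952). It also governs the number of eigenvalues of non-self-adjoint Schrödinger operators (Pavlov, 1966), for which Borichev et al. (2022) give quantitative zero counts. We prove the count that we need directly. Section 5 uses the parameterisation of systems by inner matrix functions (e.g., Fulcheri and Olivi, 1998).

## 3 Problem setup

We identify a sequence $u$ with $u(z)=\sum_tu_tz^t$. Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. The norm $\|\cdot\|$ and the inner product are those of $\ell^2=L^2(\mathbb T)$. The projection $P_{\ge t}$ keeps the frequencies at least $t$. We put $P_+=P_{\ge0}$ and $P_-=I-P_+$, and write $H^2$ for the range of $P_+$.

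**Data.** Let $(x_t,y_t)_{t\in\mathbb Z}$ be real, centred and jointly weakly stationary. Define
$$\varphi_t=\mathbb E[x_tx_0]\quad(t\in\mathbb Z),\qquad g_t=\mathbb E[y_tx_0]\quad(t\ge0).$$
Then $\varphi(z)$ is the spectral density of the input, which is *white* if $\varphi=1$. For $0<\gamma\le1$ and $\tau\ge1$, set
$$\omega(t)=(t/\tau)^\gamma,\qquad \|u\|_\omega^2=\sum_{t\ge0}e^{2\omega(t)}|u_t|^2 .$$
Our conditions on the input and the target are
$$\text{(I)}\quad \varphi\ge1\text{ on }\mathbb T,\quad \sum_{t\in\mathbb Z}e^{\omega(|t|)}|\varphi_t|\le\kappa;\qquad\qquad \text{(T)}\quad\|g\|_\omega\le1 .$$
The two constants equal to one only fix the scales of $x$ and $y$.

**Networks.** A network outputs $\hat y_t=\sum_{s\ge0}r_sx_{t-s}$. We consider two architectures of width $n$.

- *Dense:* $r_t=CA^tB$, with real parameters and $A\in\mathbb R^{n\times n}$ of spectral radius less than one.
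- *Diagonal:* $r_t=\operatorname{Re}\sum_{j=1}^nw_j\lambda_j^t$, with weights $w_j\in\mathbb C$ and nodes $\lambda_j\in\mathbb D$.

Local minima are taken in these parameters and need not be strict.

**Loss.** Put $Tu=P_+(\varphi u)$. Under (I), $I\preceq T\preceq\kappa I$ on $H^2$. The loss is
$$\mathbb E(y_0-\hat y_0)^2=\mathbb Ey_0^2-2\langle g,r\rangle+\langle Tr,r\rangle,$$
and the best causal linear filter is $f=T^{-1}g$. Define the *witness* and the *excess loss* by
$$\Delta=g-Tr,\qquad \mathcal E(r)=\langle T(f-r),f-r\rangle=\langle\Delta,T^{-1}\Delta\rangle\le\|\Delta\|^2 .$$
For every real $u\in H^2$,
$$\mathcal E(r+u)=\mathcal E(r)-2\langle\Delta,u\rangle+\langle Tu,u\rangle. \tag{2}$$
If $u_t=\operatorname{Re}(w\lambda^t)$, then $\langle\Delta,u\rangle=\operatorname{Re}(w\Delta(\lambda))$. Optimality conditions therefore prescribe zeros of $\Delta$.

Unless stated otherwise, $c$ and $K$ denote positive constants that depend only on $\gamma$ and $\tau$ and may change between lines.

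## 4 Scalar variant

All results in this section hold for both architectures. Appendix B gives full proofs of those that are only sketched here.

### 4.1 Structural properties of local minima

We first show that every state contributes a zero of the witness which survives the removal of the network's poles.

**Proposition 1.** *Assume (I). At a local minimum with $\Delta\ne0$, there is a finite Blaschke product $b$ such that $P_+(\bar br)=0$ and $v=\Delta/b$ lies in $H^2$ and has at least $n$ zeros in $\mathbb D$, counted with multiplicity.*

*Proof sketch.* An unused state can be moved freely, which would force $\Delta$ to vanish identically. Each state in use gives a double zero of $\Delta$, and division by $b$ removes one of the two. In the diagonal model, $p$ coincident nodes give a zero of order at least $p+1$. ∎

The coefficients of $\Delta$ can decay arbitrarily slowly, since the eigenvalues of $A$ are free to approach $\mathbb T$. The quotient $v$ has the same norm as $\Delta$, but its decay is controlled by the data alone.

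**Proposition 2.** *Under (I) and (T), the function $v$ of Proposition 1 satisfies $\|v\|_\omega\le1+\kappa$.*

*Proof.* Multiplication by $\bar b$ never raises frequencies, so
$$v=P_+(\bar bg)-P_+(\varphi\,\bar br).$$
For the same reason, $\|P_{\ge t}(\bar bg)\|\le\|P_{\ge t}g\|$ for every $t$. Since $\|u\|_\omega^2$ is a nonnegative combination of the tails $\|P_{\ge t}u\|^2$, the first term has weighted norm at most one.

The function $\psi=\bar br$ has only negative frequencies. Hence $(\varphi\psi)_t=\sum_{s>t}\varphi_s\psi_{t-s}$, and Young's inequality gives $\|P_+(\varphi\psi)\|_\omega\le\kappa\|r\|$. Finally, rescaling the readout shows that $\langle\Delta,r\rangle=0$. Thus $\|r\|^2\le\langle Tr,r\rangle=\langle g,r\rangle$, and $\|r\|\le1$. ∎

A function with rapidly decaying coefficients and many zeros must be small.

**Proposition 3.** *Let $\gamma\ge1/2$. If $\|v\|_\omega<\infty$ and $v$ has at least $n$ zeros in $\mathbb D$, then $\|v\|\le\epsilon_n\|v\|_\omega$, where*
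$$\epsilon_n=\begin{cases}e^{-n/(3\tau^2)},&\gamma=1,\\ K\exp(-cn^{2\gamma-1}),&1/2<\gamma<1,\\ K\exp(-c\sqrt{\log n}),&\gamma=1/2.\end{cases}$$

*Proof sketch.* For $\gamma<1$, divide out the $j$th zero using a Blaschke factor for the disc of radius $1+\delta_j$, where $\delta_j$ is proportional to $j^{1-1/\gamma}$. The quotient stays bounded near the origin, where the product of the factors is at most $\exp(-c\sum_j\delta_j)$. This series diverges exactly when $\gamma\ge1/2$. ∎

Conversely, triple zeros create local minima. We call nodes in $\mathbb D$ *admissible* if they are distinct and either all real (dense model) or all in the open upper half-plane (diagonal model).

**Proposition 4.** *Let $\varphi>0$ have summable coefficients. Let $r_t=\operatorname{Re}\sum_{j\le n}w_j\lambda_j^t$ have admissible nodes and nonzero real weights. If $\Delta$ vanishes to order at least three at every node, then $r$ is the filter of a local minimum. After a sufficiently small change of $g$ in $\ell^2$ and of $\varphi$ in $\ell^1$, a local minimum remains arbitrarily close to it.*

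*Proof.* Change $(w,\lambda)$ by a vector of length $\delta$, real in the dense case, and let $u$ be the change in $r$. The triple zeros give $\langle\Delta,u\rangle=O(\delta^3)$. The sequences $(\lambda^t)$ and $(t\lambda^{t-1})$, for distinct values of $\lambda$, are linearly independent. Hence $\langle Tu,u\rangle$ is at least a positive multiple of $\delta^2$. By (2), the point is critical and its Hessian in $(w,\lambda)$ is positive definite. Persistence follows from the implicit function theorem. For the dense model, every nearby triple $(A,B,C)$ has a representation with nearby real $(w,\lambda)$, because the eigenvalues are real and simple. ∎

### 4.2 Well-specified targets

The target has *order at most $k$* if
$$f=p^*/Q,\qquad Q(z)=\prod_{j=1}^k(1-\mu_jz),\qquad |\mu_j|<1,\quad \deg p^*<k .$$
This holds when $y$ is the output of a stable system (1) with $k$ states, plus noise uncorrelated with $x$. A local minimum is then called *spurious* if $\mathcal E>0$.

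**Theorem 5.** *Assume (I), and let the target have order at most $k$.*

*(a) If $\gamma\ge1/2$, there are no spurious local minima for all sufficiently large $n$.*

*(b) If $\gamma=1$, there are none as soon as $n>9k\tau^2\log(22\kappa\tau)$.*

*Proof.* Take a spurious local minimum, with $b$ and $v$ as in Proposition 1. Put $\xi=f-r$, $\psi=\bar b\xi$ and $u=Qv$. Then $v=P_+(\varphi\psi)$, the function $u$ has at least $n$ zeros, and $\|u\|=\|Q\Delta\|>0$.

Both $QP_-(\varphi\psi)$ and $Q\psi=\bar bp^*-Q\bar br$ have only frequencies below $k$. Hence, for $t\ge k$,
$$u_t=\sum_{s>t-k}\varphi_s(Q\psi)_{t-s}.$$
In this sum $\omega(t)\le\omega(k)+\omega(s)$. Young's inequality gives
$$\|u\|_\omega\le e^{\omega(k)}\big(\|u\|+\kappa\|Q\xi\|\big). \tag{3}$$

(a) Since $\|\xi\|\le\|\Delta\|$, we have $\|Q\xi\|\le(\max_{\mathbb T}|Q|/\min_{\mathbb T}|Q|)\|u\|$. By (3), $\|u\|_\omega/\|u\|$ is bounded independently of $n$. This contradicts Proposition 3 for large $n$.

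(b) We remove the dependence on $\min_{\mathbb T}|Q|$ by working inside the disc. Let $\rho=e^{-1/(2\kappa\tau)}$, and write $\xi_\rho(z)=\xi(\rho z)$, and similarly for other functions. Convexity gives $|\rho^t-1|\le e^{|t|/\tau}/(2\kappa)$ for $t\in\mathbb Z$. Thus $\operatorname{Re}\varphi_\rho\ge1/2$ on $\mathbb T$. Pairing $\Delta_\rho=P_+(\varphi_\rho\xi_\rho)$ with $\xi_\rho$ yields
$$\|\xi_\rho\|\le2\|\Delta_\rho\|\le2(1-\rho)^{-k}\|Q\Delta\|\le2(4\kappa\tau)^k\|u\|.$$
The coefficient of $\varphi\xi$ at frequency $-j<0$ is $\sum_{t\ge0}\varphi_{j+t}\xi_t$, and $\rho^{-t}\le e^{(j+t)/\tau}$. Hence $\|P_-(\varphi\xi)\|\le\kappa\|\xi_\rho\|$. Since $\varphi\ge1$, $|Q|\le2^k$ and $\varphi\xi=\Delta+P_-(\varphi\xi)$,
$$\|Q\xi\|\le\|Q\varphi\xi\|\le\|u\|+2^k\kappa\|\xi_\rho\|\le3\kappa(8\kappa\tau)^k\|u\| .$$
Now (3) gives $\|u\|_\omega\le4\kappa^2(8e\kappa\tau)^k\|u\|\le(22\kappa\tau)^{3k}\|u\|$. By Proposition 3, $n\le9k\tau^2\log(22\kappa\tau)$. ∎

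The restriction on $\gamma$ is necessary even for the unit delay $f(z)=z$, which has order two.

**Theorem 6.** *Let $\gamma<1/2$ and $\varepsilon>0$. There is a stationary Gaussian input satisfying (I) for some $\kappa$ such that the task $y_t=x_{t-1}$ has, for every $n\ge1$, a local minimum with $\mathcal E\ge(1-\varepsilon)\mathcal E(0)>0$.*

*Proof sketch.* For one autoregressive input, the witness of the zero filter vanishes at $z=1$. A small change of the spectrum turns this zero into an infinite sequence of triple zeros. We place states at them one after another using Proposition 4. ∎

### 4.3 Arbitrary stationary targets

Let $E_n$ be the supremum of $\mathcal E$ over all data satisfying (I) and (T) and all local minima of width $n$.

**Theorem 7.** *If $\gamma\ge1/2$, then $E_n\le(1+\kappa)^2\epsilon_n^2$, with $\epsilon_n$ as in Proposition 3. Conversely, even for white inputs,*
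$$E_n\ge\tfrac12e^{-48n/\tau^2}\quad(\gamma=1),\qquad E_n\ge\exp(-Kn^{2\gamma-1})\quad(1/2<\gamma<1).$$

*Proof of the upper bound.* If $\Delta\ne0$, then Propositions 1–3 give $\mathcal E\le\|\Delta\|^2=\|v\|^2\le\epsilon_n^2(1+\kappa)^2$. The lower bounds are proved in Appendix B.1. ∎

For white inputs, storing the last $n$ inputs achieves excess loss at most $e^{-2\omega(n)}$. With exponential memory, a good network therefore exists at width $O(\tau\log(1/\varepsilon))$. Making every local minimum good takes width $\Theta(\tau^2\log(1/\varepsilon))$, for fixed $\kappa$ and small $\varepsilon$. Below the threshold, no width suffices.

**Theorem 8.** *Let $\gamma<1/2$ and $\varepsilon>0$. There is a task with white input satisfying (T) which has, for every $n\ge1$, a local minimum with $\mathcal E\ge(1-\varepsilon)\mathcal E(0)>0$.*

This is proved together with Theorem 6. We also note that the positive results for diagonal networks need complex parameters. For white input and $g=1-z^2$, take $\lambda_j=0$ and $w_j=1/n$, so that $\mathcal E=1$. All nearby real parameters have $r_2\ge0$, and hence $\mathcal E\ge1$.

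## 5 Multivariate variant

Now let $x_t\in\mathbb R^d$ be white with identity covariance, and let $y_t$ have any finite dimension. Put $g_t=\mathbb E[y_tx_0^\top]$ and use Frobenius norms throughout. Then $\Delta=g-r$ and $\mathcal E=\|\Delta\|^2$.

**Theorem 9.** *Let $\gamma>1/2$ and $\|g\|_\omega\le1$. Every local minimum of the dense network satisfies*
$$\mathcal E\le Kd\exp\!\big(-c\,(n/d)^{\gamma(2\gamma-1)}\big).$$

First-order conditions cannot prove this, since a critical point may spend all its states on one channel. We use the Hessian instead.

### 5.1 Structural properties of local minima

**Proposition 10.** *In this setting, consider a local minimum with $\mathcal E>0$. There is a vector-valued $V\in H^2$ with $\|V\|_\omega\le1$ and $\|V\|^2\ge\mathcal E/d$. There are also injective linear maps $\eta\mapsto a$ and $\eta\mapsto s$, from $\mathbb R^n$ to rational functions in $H^2$ with $d$ components, such that $|a|=|s|$ on $\mathbb T$ and*
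$$J:=\big\|\,|V|\,|s|\,\big\|\le3\sum_{t\ge0}e^{-\omega(t)}\big(|a_t|+|s_t|\big). \tag{4}$$

*Proof sketch.* Divide $\Delta$ by the inner matrix function of $(A,B)$, and let $V$ be the largest column of the quotient. Stationarity shows that a state direction $\eta$ which barely responds to recent inputs also barely affects the output. It can be rewired at little cost, and (4) says that this rewiring does not lower the loss. ∎

### 5.2 Arbitrary stationary targets

*Proof of Theorem 9.* Suppose $\mathcal E>0$. Let $L\ge1$ be the least integer with $e^{-\omega(L)}\le\|V\|/2$. Some $t<L$ then has $|V_t|\ge\|V\|/(2\sqrt L)\ge e^{-2L}$. Let $v$ be the scalar component of $V$ along this coefficient. Then $|v|\le K$ on $\mathbb D$, and Cauchy's estimate gives $\max_{|z|=1/2}|v|\ge e^{-3L}$.

Let $O$ be the outer factor of $v$. Harnack's inequality, applied to the nonnegative harmonic function $\log(K/|O|)$, gives
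$$1/|O(z)|\le\exp\big(KL/(1-|z|)\big).$$
Both $Oa$ and $Os$ have norm at most $J$. For $t\ge4L$, estimating coefficients on the circle of radius $1-\sqrt{L/t}$ gives
$$|a_t|,\ |s_t|\le J\exp(K\sqrt{Lt}). \tag{5}$$

Put $m=\lfloor(n-1)/(2d)\rfloor$. Since $2dm<n$, there is an $\eta\ne0$ with $a_t=s_t=0$ for all $t<m$. For this $\eta$ we have $J>0$, because nonzero functions in $H^2$ are nonzero almost everywhere on $\mathbb T$.

Suppose that $L\le cm^{2\gamma-1}$ for a small enough $c$. Then $m\ge4L$, and $K\sqrt{Lt}\le\omega(t)/2$ for all $t\ge m$. Combining (4) and (5) gives $1\le6\sum_{t\ge m}e^{-\omega(t)/2}$, which is false for large $m$. Thus $L>cm^{2\gamma-1}$ for large $m$, and
$$\mathcal E\le d\|V\|^2\le4d\,e^{-2\omega(L-1)}$$
gives the claim. For bounded $m$, it follows from $\mathcal E\le d$ by enlarging $K$. ∎

## 6 Conclusion

**Summary.** On the scale of memories $\exp(-t^\gamma)$, width guarantees good local minima for scalar linear recurrent networks exactly when $\gamma\ge1/2$. Each state forces a zero of a function that decays as fast as the correlations of the data. At or above the threshold, many zeros make this function small. Below it, infinitely many zeros can accumulate at one frequency and trap every additional state.

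**Limitations and future work.** We study the population loss and do not bound the running time of any optimiser. The rate at $\gamma=1/2$ and the dependence on $\tau$ in Theorem 5(b) may not be optimal. The multivariate result assumes white inputs and excludes $\gamma=1/2$. Our bad local minima are worst-case constructions, and we do not know how often random initialisation reaches them.

# Supplementary Materials

## A Background and preliminaries

### A.1 Hardy spaces

The following facts are standard (Garnett, 1981). For $|a|<R$, the Blaschke factor of the disc of radius $R$ is $\beta_{R,a}(z)=R(z-a)/(R^2-\bar az)$. It satisfies
$$1-|\beta_{R,a}(z)|^2=\frac{(R^2-|z|^2)(R^2-|a|^2)}{|R^2-\bar az|^2}. \tag{6}$$
Dividing a function by the factor of one of its zeros preserves its $H^2$ norm on that disc. A finite Blaschke product is a product of such factors with $R=1$.

Suppose that $q(z)=\prod_{j\le n}(1-\lambda_jz)$ has real coefficients, with $|\lambda_j|<1$, and let $b=z^nq(1/z)/q(z)$. The orthogonal complement of $bH^2$ in $H^2$ is $\{p/q:\deg p<n\}$. Equivalently, these are the $u\in H^2$ with $P_+(\bar bu)=0$.

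A nonzero bounded holomorphic $v$ has a zero-free outer factor $O$. It satisfies $|O|=|v|$ almost everywhere on $\mathbb T$, and $|v|\le|O|\le\sup|v|$ on $\mathbb D$.

### A.2 Realisations

We use three facts from Kailath (1980). A realisation $(A,B,C)$ has minimal dimension if and only if it is controllable and observable. A controllable scalar system is similar to one in companion form, whose free entries are the coefficients of $r=p/q$, with $\deg p<n$, $\deg q\le n$ and $q(0)=1$. An uncontrollable system is similar to one of the form
$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad C=(C_1\ \ C_2), \tag{7}$$
with $A_2$ nonempty. Similarities preserve both the loss and local minimality.

## B Proofs

### B.1 Scalar variant

**Proof of Proposition 1.** We repeatedly use the following observation: a parameter sufficiently close to a local minimum, with the same filter, is also a local minimum.

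*Dense model.* Suppose that the system has the form (7). Its filter does not depend on $A_2$ or $C_2$. The derivative of the loss in the lower block of $B$ therefore vanishes for all nearby $(A_2',C_2')$. Subtracting these identities for two values of $C_2'$ gives $\sum_t\Delta_t(A_2')^t=0$. Take $A_2'=A_2+sI$ and an eigenvalue $\lambda$ of $A_2$. Then $\Delta(\lambda+s)=0$ for all small real $s$, so $\Delta=0$, a contradiction. Hence the system is controllable. Transposition shows that it is observable, and so it is minimal.

Pass to companion form, $r=p/q$. By (2), $\Delta$ is orthogonal to $(q\dot p-p\dot q)/q^2$ whenever $\deg\dot p<n$, $\deg\dot q\le n$ and $\dot q(0)=0$. The map $(\dot p,\dot q)\mapsto q\dot p-p\dot q$ is injective. Indeed, a nonzero element of its kernel would give $r=\dot p/\dot q$, and cancelling powers of $z$ would give a realisation of dimension less than $n$. Its range is thus all real polynomials of degree less than $2n$. By Appendix A.1, $\Delta\in b^2H^2$ for $b=z^nq(1/z)/q(z)$, and $P_+(\bar br)=0$. Since $b$ has $n$ zeros, the claim follows.

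*Diagonal model.* Conjugating a pair $(w_j,\lambda_j)$ does not change $r$, so assume $\operatorname{Im}\lambda_j\ge0$. Varying $w_j$ gives $\Delta(\lambda_j)=0$. Suppose that exactly $p$ nodes equal $\lambda$. Their total weight is nonzero, since otherwise they could be moved together freely and $\Delta$ would vanish near $\lambda$. After a small redistribution of weight within the group, every nonempty subset of it has nonzero total weight.

Let $l\ge1$ be the order of the zero of $\Delta$ at $\lambda$, and suppose that $l\le p$. Label $l$ members of the group $1,\dots,l$. The $l-1$ homogeneous equations
$$\sum_{j\le l}w_js_j^i=0,\qquad i=1,\dots,l-1,$$
have a nonzero solution $s\in\mathbb C^l$. Moreover, $\mu=\sum_{j\le l}w_js_j^l\ne0$. Otherwise, the Vandermonde system on the distinct nonzero values of $s_j$ would give a subset of total weight zero.

Move these nodes to $\lambda+\theta s_j$, for small $\theta\in\mathbb C$. The filter changes by $O(|\theta|^l)$ in norm. By (2), the loss changes by
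$$-2\operatorname{Re}\big(\mu\theta^l\Delta^{(l)}(\lambda)/l!\big)+O(|\theta|^{l+1}).$$
This is negative for a suitable argument of $\theta$. Hence $l\ge p+1$.

Let $b$ have a simple zero at each distinct element of $\{\lambda_j,\bar\lambda_j:j\le n\}$. Then $P_+(\bar br)=0$. Since $\Delta$ has real coefficients, $b$ divides $\Delta$. Each group of $p$ nodes leaves at least $p$ zeros in the quotient. ∎

**Proof of Proposition 3.** Normalise $\|v\|_\omega=1$, and let $a_1,\dots,a_n$ be zeros of $v$.

*The case $\gamma=1$.* Here $\|\cdot\|_\omega$ is the $H^2$ norm on the disc of radius $R=e^{1/\tau}$. With $\beta=\prod_j\beta_{R,a_j}$, we have $\|v/\beta\|\le\|v/\beta\|_\omega=1$. By (6), each factor has modulus at most $1/\cosh(1/\tau)\le e^{-1/(3\tau^2)}$ on $\mathbb T$. The claim follows.

*The case $\gamma<1$.* Put $p=1/\gamma-1\in(0,1]$ and $\delta_j=\delta_0j^{-p}$, where $\delta_0\le1$ is chosen below. Let $R_j=1+\delta_j$, $\beta_j=\beta_{R_j,a_j}$ and $\beta=\prod_j\beta_j$.

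We first bound $1/\beta$ on a circle $|z|=1+\delta$. If $\delta\ge\delta_j$, then $|\beta_j|\ge1$ there. If $\delta<\delta_j$, then
$$|R_j^2-\bar a_jz|\le R_j^2-|z|^2+|z||z-a_j|$$
and $|z-a_j|\ge\delta$ give $1/|\beta_j|\le1+2\delta_j/\delta\le3\delta_j/\delta$. Setting $M=(\delta_0/\delta)^{1/p}$ and using $M^l/l!\le e^M$, we obtain
$$1/|\beta(z)|\le\prod_{1\le j<M}3(M/j)^p\le e^{3M}. \tag{8}$$

For $|z_0|\le1/2$, Cauchy's formula gives
$$(v/\beta)(z_0)=\sum_{t\ge0}\frac{v_t}{2\pi i}\oint_{\mathbb T}\frac{z^t\,dz}{\beta(z)(z-z_0)}.$$
For $t\ge1$, move the $t$th contour to $|z|=1+\delta$ with $\delta=\omega(t)/(4t)$. Then $|z|^t\le e^{\omega(t)/4}$ and $M=(4\delta_0\tau^\gamma)^{1/p}t^\gamma$. Choose $\delta_0=\delta_0(\gamma,\tau)$ so that $3M\le\omega(t)/4$ for all $t\ge1$. For $t=0$, use the contour of $t=1$, on which the product in (8) is empty. It follows that
$$|(v/\beta)(z_0)|\le2\sum_t|v_t|e^{\omega(t)/2}\le K .$$

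By (6), $1-|\beta_j(z_0)|^2\ge(1-R_j^{-2})/3\ge\delta_j/6$. With $S=\frac1{12}\sum_{j\le n}\delta_j$, we get $|v|\le Ke^{-S}$ on $|z|\le1/2$, and hence $|v_t|\le K2^te^{-S}$. Using this for $t\le S$, and the weighted norm for $t>S$, gives
$$\|v\|\le K(2/e)^S+e^{-\omega(S)}\le K\exp(-cS^\gamma).$$
Finally, $S\ge cn^{2-1/\gamma}$ if $\gamma>1/2$, and $S\ge c\log n$ if $\gamma=1/2$. ∎

**Proof of the lower bounds in Theorem 7.** Take a white input and put $N=6n$. Any real $g\in H^2$ arises from the target $y_t=\sum_sg_sx_{t-s}$.

Suppose that $F$ is a real rational function with $0<\|F\|_\omega<\infty$ and a zero of order $N$ at a point $a$. We take $a=e^{-2/\tau}$ if $\gamma=1$, and $a=1$ otherwise. Choose admissible nodes close to $a$. Replace the factor $(z-a)^N$ of $F$ by $\prod_{j\le n}(z-\lambda_j)^3(z-\bar\lambda_j)^3$, and call the result $\tilde F$.

Let $r$ have these nodes and small positive weights. Our choice of $a$ ensures that $\|r\|_\omega<\infty$. By Proposition 4, $r$ is a local minimum for $g=\tilde F+r$, with excess loss $\|\tilde F\|^2$. Rescale so that (T) holds. Letting the weights tend to zero and then the nodes to $a$ gives
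$$E_n\ge\|F\|^2/\|F\|_\omega^2. \tag{9}$$

*The case $\gamma=1$.* Take $F=\beta_{R,a}^N$ with $R=e^{1/\tau}$, so that $\|F\|_\omega=1$. On the left half of $\mathbb T$, (6) gives
$$|\beta_{R,a}|^2\ge\cosh(2/\tau)/\cosh(4/\tau)\ge e^{-8/\tau^2}.$$
Thus $\|F\|^2\ge\frac12e^{-48n/\tau^2}$.

*The case $1/2<\gamma<1$.* For a large constant $\Lambda=\Lambda(\gamma)\ge30$, define
$$F=\prod_{j=1}^N\frac1{1+\delta_j\zeta},\qquad\zeta=\frac{1+z}{1-z},\qquad\delta_j=\min\big\{1,\ \Lambda N^{1-1/(2\gamma)}j^{-1/(2\gamma)}\big\}.$$
This function has a zero of order $N$ at $1$ and no pole in $\overline{\mathbb D}$. By (9), $E_n>0$ for every $n$. Moreover $\|F\|\le\|F\|_\omega$, so it suffices to treat large $N$ and then enlarge $K$. On $\mathbb T$ we have $|F|\le1$, and $|F|^2\ge1/e$ where $|\zeta|\le N^{-1/2}$. Hence $\|F\|^2\ge c/\sqrt N$. Also,
$$\sum_j\delta_j\le S:=\Gamma\Lambda N^{2-1/\gamma},\qquad \Gamma=\frac{2\gamma}{2\gamma-1}.$$

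We claim that $|F_t|\le Ke^{-2\omega(t)}$ for $t\ge24S$. Given this, $\|F\|_\omega^2\le e^{2\omega(24S)}+K\le\exp(KN^{2\gamma-1})$, and (9) finishes the proof.

Fix such a $t$ and put $\sigma=3\omega(t)/t\le1/2$. For $1\le|z|\le e^\sigma$,
$$2\operatorname{Re}\zeta=-(1+|\zeta|^2)\frac{|z|^2-1}{|z|^2+1}\ge-\sigma(1+|\zeta|^2),$$
and therefore
$$|1+\delta_j\zeta|^2\ge1-\delta_j\sigma+\delta_j(\delta_j-\sigma)|\zeta|^2. \tag{10}$$
If $\sigma\le\delta_N$, then (10) gives $|F|\le e^{\sigma S}$ on this annulus. Hence $|F_t|\le e^{-\sigma(t-S)}\le e^{-2\omega(t)}$.

Suppose instead that $\sigma>\delta_N=\Lambda N^{1-1/\gamma}$. This implies $\omega(t)\le t^\gamma\le N/10$. Put $Y=\sqrt{t/(6S)}\ge2$, so that $\sigma^2Y^2\le3t^{2\gamma-1}/(2S)\le1/8$. Let $\Omega$ be the union of $\mathbb D$ and $\{|z|<e^\sigma,\ |\zeta|<Y\}$.

On $\overline\Omega$, each $|1+\delta_j\zeta|^2$ is at least $\exp(-4\delta_j\sigma Y^2)$. On $\overline{\mathbb D}$ this holds because $\operatorname{Re}\zeta\ge0$. Elsewhere it follows from (10), treating $\delta_j\ge\sigma$ and $\delta_j<\sigma$ separately. Thus $F$ has no pole in $\overline\Omega$, and every subproduct of its factors is bounded there by $\exp(2\sigma Y^2S)=e^{\omega(t)}$.

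Apply Cauchy's formula on $\partial\Omega$, which has bounded length. On the part with $|z|=e^\sigma$, we have $|Fz^{-t}|\le e^{-2\omega(t)}$. On the rest, $|z|\ge1$ and $|\zeta|\ge Y$. There, (10) gives $|1+\delta_j\zeta|^2\ge2$ whenever $\delta_j\ge2/Y$. The number of such indices is
$$\big\lfloor\min\{N,\ (\Lambda t/(24\Gamma))^\gamma\}\big\rfloor\ge10\omega(t)-1,$$
provided that $\Lambda$ is large. Hence $|F|\le\sqrt2\,e^{\omega(t)}2^{-5\omega(t)}\le\sqrt2\,e^{-2\omega(t)}$ on this part. The claim follows. ∎

**Proof of Theorems 6 and 8.** Let $\mathcal W$ be the space of real sequences with $\sum_te^{\omega(|t|)}|u_t|<\infty$. It is a Banach algebra, since $\omega$ is subadditive. Let $\mathcal W_+=P_+\mathcal W$. Constants in this proof may depend on the auxiliary parameters.

*Step 1: infinitely many triple zeros.* Choose $\alpha\in(0,1)$ with $\alpha/(1+\alpha)>\gamma$, and $\theta\in(\pi/2,\pi)$ with $\alpha\theta<\pi/2$. For $s>0$, define
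$$G(\zeta)=e^{-\zeta^\alpha}\big[\cos(\zeta^{\alpha/2})\big(2-\cos(\zeta^{\alpha/2})\big)\big]^3,\qquad M_s(z)=G\Big(\frac s{1-z}\Big).$$
On $|\arg\zeta|\le\theta$, we have $|G(\zeta)|\le K\exp(-c|\zeta|^\alpha)$. Apply Cauchy's formula on the boundary of $\{|z|<2,\ |\arg(1-z)|<\theta\}$. On its straight parts, $z=1-\ell e^{\pm i\theta}$ and $|z|\ge1+\ell|\cos\theta|$. Hence
$$|(M_s)_t|\le K2^{-t}+K\sup_{0<\ell\le3}e^{-c\ell^{-\alpha}-c\ell t}\le K\exp(-ct^{\alpha/(1+\alpha)}),$$
so $M_s\in\mathcal W_+$.

The function $G$ has triple zeros where $\zeta^{\alpha/2}=(j+\frac12)\pi$, and where $\zeta^{\alpha/2}=2\pi j\pm i\operatorname{arcosh}2$. For large $j$, the points $z=1-s/\zeta$ lie in $\mathbb D$. For either architecture, $M_s$ therefore has an infinite admissible sequence $\lambda_1,\lambda_2,\dots$ of triple zeros.

*Step 2: a family of tasks.* We construct data $(\varphi^{[r]},g^{[r]})$ that depend continuously in $\mathcal W$ on small $r\in\mathcal W_+$. They will satisfy $\varphi^{[r]}>0$ and $g^{[0]}\ne0$. Furthermore, the witness of the filter $r$ for these data will be divisible by $M_s$.

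For Theorem 8, take $\varphi^{[r]}=1$ and $g^{[r]}=M_1+r$.

For Theorem 6, we must have $g=P_+(\varphi z)$. Its coefficients are $(\varphi_1,\varphi_0,\varphi_1,\varphi_2,\dots)$. The map $\varphi\mapsto g$ is an isomorphism from the even sequences in $\mathcal W$ onto the hyperplane $\{g_0=g_2\}$ of $\mathcal W_+$. Its inverse is given on $\mathbb T$ by
$$\varphi=2\operatorname{Re}(\bar zg)-g_1-2g_0\operatorname{Re}z. \tag{11}$$

Begin with the positive spectral density $\varphi^\circ$ whose coefficients are $\varrho^{|t|}$, where $\varrho=(1-\sqrt5)/2$. The corresponding $g^\circ(z)=\varrho+z/(1-\varrho z)$ vanishes at $1$. As $s\to0$, the functions $M_s$ stay bounded and tend to one uniformly on compact subsets of $\overline{\mathbb D}\setminus\{1\}$. Thus $D=g^\circ M_s$ tends to $g^\circ$ uniformly on $\overline{\mathbb D}$.

In particular, $D_1\to1$ and $\nu=(D_0-D_2)/D_1\to0$. The function $(1+\nu z)D$ lies in the hyperplane. By (11), its preimage $\varphi$ tends uniformly to $\varphi^\circ$. Fix $s$ so small that $D_1\ne0$ and $\varphi>0$.

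Now consider the linear equation
$$P_+\big(\varphi\,(z-r)\big)-\nu zD=D$$
for an even $\varphi\in\mathcal W$ and $\nu\in\mathbb R$. At $r=0$, the left side is an isomorphism onto $\mathcal W_+$, because $zD$ is outside the hyperplane. The solution is the one just found. The term involving $r$ has operator norm at most $\|r\|_{\mathcal W}$. For small $r$, there is thus a continuous solution with $\varphi^{[r]}>0$. Its witness is $(1+\nu z)g^\circ M_s$, as required.

*Step 3: one task for all widths.* Fix a small $\delta_0>0$. We choose weights $w_j>0$ inductively and put $r^{(n)}_t=\operatorname{Re}\sum_{j\le n}w_j\lambda_j^t$. By Proposition 4, $r^{(n)}$ is a local minimum for the data indexed by $r^{(n)}$. The same proposition gives $\delta_n>0$ with the following property. If $\|r-r^{(n)}\|_{\mathcal W}\le\delta_n$, then the data indexed by $r$ have a local minimum of width $n$ whose filter is within $\delta_0$ of $r^{(n)}$ in $\ell^2$.

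Choose each $w_j$ so small that
$$\|r^{(j)}-r^{(j-1)}\|_{\mathcal W}\le2^{-j}\min\{\delta_0,\dots,\delta_{j-1}\},$$
and take the data indexed by $\lim_jr^{(j)}$. At every width, they have a local minimum whose filter has norm at most $2\delta_0$. As $\delta_0\to0$, the data tend to $(\varphi^{[0]},g^{[0]})$, for which $\mathcal E(0)>0$. Hence the excess loss of these minima, divided by $\mathcal E(0)$, tends to one uniformly in $n$.

Every positive even $\varphi\in\mathcal W$ is the spectral density of a real stationary Gaussian process. Rescaling gives (I) in Theorem 6 and (T) in Theorem 8. ∎

### B.2 Multivariate variant

**Proof of Proposition 10.** The first paragraph of the dense case of Proposition 1, applied to each entry of $\Delta$, shows that $(A,B)$ is controllable. Choose coordinates in which $\sum_tA^tBB^\top(A^\top)^t=I$. Then $(A\ \ B)$ has orthonormal rows. Complete it to an orthogonal matrix by adding $d$ rows $(H\ \ D)$. Since $A^\top A+H^\top H=I$ and $A$ is stable,
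$$\sum_t(A^\top)^tH^\top HA^t=I. \tag{12}$$

Put $\Phi=(I-zA)^{-1}$ and $U=D+zH\Phi B$. We have
$$\begin{pmatrix}A&B\\H&D\end{pmatrix}\begin{pmatrix}z\Phi B\\I\end{pmatrix}=\begin{pmatrix}\Phi B\\U\end{pmatrix}.$$
Comparing Gram matrices shows that $U$ is unitary on $\mathbb T$. Multiplying by the transpose of the orthogonal matrix gives $(zI-A^\top)\Phi B=H^\top U$, and so
$$\Phi B=\bar z\,(H\Phi)^*U\quad\text{on }\mathbb T. \tag{13}$$
Define $a=\eta^\top\Phi B$, $s=H\Phi\eta$ and $o=C\Phi\eta$. By (12) and (13), $|a|=|s|$ on $\mathbb T$ and $\|s\|=|\eta|$. Write $N_a=\sum_te^{-\omega(t)}|a_t|$, and define $N_s$ in the same way.

*The quotient.* For $t\ge1$, $P_+(\bar z^tU)=HA^{t-1}\Phi B$. Stationarity in $C$ makes the rows of $\Delta$ orthogonal to those of $\Phi B$. Hence $\Delta U^*$ has no negative frequencies. By (13), $rU^*$ has only negative frequencies, so $\Delta U^*=P_+(gU^*)$. As in Proposition 2, its weighted norm is at most one. Let $V=\Delta U^*e_i$ be its largest column, so that $\|V\|^2\ge\mathcal E/d$.

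*First order.* Vary $(A\ \ B)$ in the direction $\eta\eta^\top(A\ \ B)$. The derivative of $r$ is the matrix function $oa$, so $\langle g,oa\rangle=\langle r,oa\rangle$. Our choice of coordinates gives
$$\langle r,oa\rangle=\sum_{t,j\ge0}o_t^\top CA^{t+j}BB^\top(A^\top)^j\eta=\|o\|^2.$$
Also $\langle g,oa\rangle\le\|o\|\sum_j\|P_{\ge j}g\|\,|a_j|\le\|o\|N_a$. Therefore $\|o\|\le N_a$.

*Second order.* Let $M=\sum_tV_t(A^t\eta)^\top$, and consider the path
$$A+\theta\eta e_i^\top H,\qquad B+\theta\eta e_i^\top D,\qquad C+\theta M .$$
With $u=e_i^\top U$, the resolvent identity shows that the filter along it is
$$r+\theta\,(ou+M\Phi B)+\theta^2\big(M\Phi\eta+z(e_i^\top s)\,o\big)u+O(\theta^3).$$
By (13), the two first-order terms are orthogonal, with squared norms $\|o\|^2$ and $|M|^2$. Moreover, $\langle\Delta,M\Phi\eta\,u\rangle=\langle V,M\Phi\eta\rangle=|M|^2$. The inner product of $\Delta$ with the remaining term has modulus at most $\|o\|J$. The coefficient of $\theta^2$ in the loss is nonnegative, so
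$$|M|^2\le\|o\|^2+2\|o\|J\le N_a^2+2N_aJ .$$

Finally, $J=\|Vs^*\|$. For $j\ge0$, the coefficient of $Vs^*$ at frequency $-j$ is $M(HA^j)^\top$. By (12), the squared norms of these coefficients sum to $|M|^2$. The part with positive frequencies has norm at most $\sum_t\|P_{\ge t+1}V\|\,|s_t|\le N_s$. Hence
$$J^2\le N_a^2+2N_aJ+N_s^2,$$
which implies (4). ∎
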